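\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ht}{\mathcal{H}_{2,\tau}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Infinitely Many Local Minima in Time-limited $\mathcal{H}_2$-optimal Model Order Reduction of Linear Systems with Quadratic Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zulfiqar, Xiao, Song, Uddin, and Sreeram derived four necessary conditions for a local minimum of the time-limited $\mathcal{H}_2$ error of a linear system with quadratic outputs, and proposed an algorithm aimed at three of them. This paper asks what would be gained by reaching a local minimum exactly. On the infinite horizon, the number of strict local minima is bounded in terms of the dimensions. On a finite horizon, we show that one fixed stable system can have infinitely many stable, nondegenerate local minima, each almost as inaccurate as the zero model.

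For reduced order $n$, every system has $O(\Omega^{\lfloor n/2\rfloor})$ strict local minima with pole frequencies at most $\Omega$. For every $n\ge2$, this growth rate is attained on a set of single-input single-output systems that is dense in the time-limited norm, the full order being unrestricted. Among systems with a purely quadratic output, it is attained on open sets of fixed full order: with one input for $n=2$, and with $n$ inputs for every even $n$. For one input, one purely quadratic output, and $n=2$, a $2\times2$ matrix gives explicit sufficient conditions for infinitely many and for finitely many strict local minima.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Linear quadratic output (LQO) systems describe linear dynamics observed through products of states, such as an energy or a transmitted power. An LQO system of order $N$ with $m$ inputs and $p$ outputs has the form
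\begin{align}
H:=\begin{cases}\dot x(t)=Ax(t)+Bu(t),\\
y(t)=Cx(t)+\big[x(t)^TM_1x(t),\ \dots,\ x(t)^TM_px(t)\big]^T,\end{cases}\nonumber
\end{align}
where all matrices are real and the $M_i$ are symmetric. The output is \emph{purely quadratic} if $C=0$, and we write $M=M_1$ if $p=1$. Model order reduction (MOR) replaces $H$ by a reduced-order model (ROM) $\hat H=(\hat A,\hat B,\hat C,\hat M_1,\dots,\hat M_p)$ of the same form and of order $n$. The eigenvalues of $\hat A$ are its poles, and it is stable if $\hat A$ is Hurwitz.

Gramians and an $\mathcal H_2$ norm for quadratic outputs were developed in \cite{bgp}. First-order conditions for $\mathcal H_2$-optimal MOR were obtained in \cite{reiter1,reiter2}, and more recently for bilinear dynamics in \cite{fgp}. When only the interval $[0,\tau]$ matters, the time-limited norm $\Ht$ is used instead. Its optimality conditions for linear outputs are due to \cite{gr,sg}, and it is minimized by direct optimization in \cite{sg} and, in discrete time, in \cite{ss}.

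Zulfiqar et al.\ \cite{z} combined quadratic outputs with a finite horizon. They derived four necessary conditions for a local minimum and built a projection algorithm around three of them. The natural improvement is a method that meets all four and certifies a local minimum. The value of such a certificate depends on how many local minima there are and how accurate they are. We show that the setting of \cite{z} differs sharply from the infinite-horizon setting in this respect.

The contributions are as follows. First, the number of strict local minima with pole frequencies at most $\Omega$ is $O(\Omega^{\lfloor n/2\rfloor})$ for every system (Theorem \ref{th:upper}). Second, for $m=p=1$, $C=0$, and $n=2$, the values of the quadratic kernel at the corners of $[0,\tau]^2$ give criteria for infinitely many and for finitely many strict local minima (Theorem \ref{th:two}). Third, for every $n\ge2$, any system with $m=p=1$ is arbitrarily close in the $\Ht$ norm to a stable system, possibly of higher order, that attains the exponent $\lfloor n/2\rfloor$ with stable and nearly zero ROMs (Theorem \ref{th:dense}). Fourth, for even $n=m$, the exponent is attained on an open set of systems with $p=1$ and $C=0$ (Theorem \ref{th:open}).

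\section{Literature Review}
This section recalls the optimization problem of \cite{z} and earlier work on the number of local minima.

\subsection{Time-limited $\mathcal H_2$-optimal MOR \cite{z}}
Let $h_1(t)=Ce^{At}B$ and $h_{2,i}(t_1,t_2)=B^Te^{A^Tt_1}M_ie^{At_2}B$. The time-limited norm is given by
\begin{align}
\|H\|_{\Ht}^2=\int_0^\tau\|h_1\|_F^2\,dt+\sum_{i=1}^p\int_0^\tau\!\!\int_0^\tau\|h_{2,i}\|_F^2\,dt_1dt_2,\nonumber
\end{align}
and the cost is $J=\|H-\hat H\|_{\Ht}^2$. Put $S=e^{A\tau}$, $\hat S=e^{\hat A\tau}$, and
\begin{align}
\tilde P_\tau=\int_0^\tau e^{At}B\hat B^Te^{\hat A^Tt}dt,\qquad
\hat P_\tau=\int_0^\tau e^{\hat At}\hat B\hat B^Te^{\hat A^Tt}dt.\nonumber
\end{align}
Expanding the square gives
\begin{align}
J=\|H\|_{\Ht}^2&+\tr\big(\hat C\hat P_\tau\hat C^T-2C\tilde P_\tau\hat C^T\big)\nonumber\\
&+\sum_{i=1}^p\tr\big(\hat P_\tau\hat M_i\hat P_\tau\hat M_i-2\tilde P_\tau^TM_i\tilde P_\tau\hat M_i\big).\label{eq:J}
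\end{align}
The four conditions of \cite[Theorem 3.4]{z} express, for stable $H$ and $\hat H$, the vanishing of the gradients of $J$ with respect to $\hat A$, $\hat M_i$, $\hat B$, and $\hat C$. We regard $J$ as a function on all ROMs of order $n$ and state stability explicitly where it holds.

\subsection{The Number of Local Minima}
For linear systems on the infinite horizon, generic properties of the critical points were studied by Baratchart \cite{bar}. It is classical that rational least-squares approximation can have arbitrarily many local minima when the target is allowed to vary; see Wolfe \cite{wolfe} and Braess \cite{braess}. Here the target is one fixed system of finite order.

The closest mechanism comes from frequency estimation, where the sidelobes of a finite window produce local optima in the frequency of an undamped sinusoid \cite{rb}. A ROM can also change its damping, and a sidelobe need not be optimal in that direction. We show that an indefinite quadratic output can trap the damping as well. To our knowledge, no fixed system with infinitely many strict $\Ht$ local minima has appeared in the literature.

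\section{Main Work}
This section first eliminates the output matrices and proves the upper bound. It then computes the high-frequency limit of the cost and derives the lower bounds from it.

Replacing $(A,B,\hat A,\hat B)$ by $(\tau A,\sqrt\tau B,\tau\hat A,\sqrt\tau\hat B)$ and the horizon by $1$ leaves $J$ unchanged and multiplies all poles by $\tau$. The proofs therefore take $\tau=1$.

\subsection{Strict Local Minima}
\begin{definition}
A ROM $\hat H$ is a \emph{strict local minimum} if $J\ge J(\hat H)$ in a neighborhood of its realization, with equality only at realizations similar to it. We denote by $\mathcal N_n(\Omega)$ the number of similarity classes of strict local minima of order $n$ whose poles all satisfy $|\operatorname{Im}\lambda|\le\Omega$.
\end{definition}
At a strict local minimum, $(\hat A,\hat B)$ is controllable, since an uncontrollable pole could be moved without changing $J$. For a controllable pair, put
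\begin{align}
Y=\tilde P_\tau\hat P_\tau^{-1/2},\qquad F=\|CY\|_F^2+\sum_{i=1}^p\|Y^TM_iY\|_F^2.\nonumber
\end{align}
The value $F$ depends only on the similarity class of $(\hat A,\hat B)$. We use two charts for these classes. If $m=1$, the companion form identifies a class with its characteristic polynomial, and simple poles are local coordinates. If $m=n$ and $\hat B$ is invertible, the class has a unique representative with $\hat B=I$, and $\hat A$ is the coordinate. The next statement is the variable projection principle of \cite{gp}.

\begin{proposition}\label{pr:F}
In either chart, the similarity classes of strict local minima of $J$ correspond one-to-one to the strict local maxima of $F$. At such a point, $\|\hat H\|_{\Ht}^2=F$ and $J=\|H\|_{\Ht}^2-F$.
\end{proposition}
\begin{proof}
Completing the squares in (\ref{eq:J}) yields
\begin{align}
J=\|H\|_{\Ht}^2-F+\|\hat C\hat P_\tau^{1/2}-CY\|_F^2+\sum_i\|\hat P_\tau^{1/2}\hat M_i\hat P_\tau^{1/2}-Y^TM_iY\|_F^2.\nonumber
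\end{align}
The last terms are strictly convex in $(\hat C,\hat M_1,\dots,\hat M_p)$. They vanish at a unique point, which depends smoothly on $(\hat A,\hat B)$. The transformation to either canonical form is also smooth, and the claims follow.
\end{proof}
We call the minimum \emph{nondegenerate} if the Hessian of $F$ in the chart is negative definite. It then satisfies the second-order sufficient conditions modulo similarity.

Suppose $m=p=1$ and the poles $\lambda_j$ are simple. Let $\Pi$ be the orthogonal projector of $L^2(0,1)$ onto the span of the functions $f_j=e^{\lambda_jt}$. Viewing $h_2=h_{2,1}$ as an integral operator, we have
\begin{align}
F=\|\Pi h_1\|^2+\|\Pi h_2\Pi\|_{HS}^2=b^*G^{-1}b+\tr\big((G^{-1}T)^2\big),\label{eq:F}
\end{align}
where $G_{jl}=\int\bar f_jf_l$, $b_j=\int\bar f_jh_1$, and $T_{jl}=\iint\bar f_j(t_1)h_2(t_1,t_2)f_l(t_2)$.

\subsection{Upper Bound and Comparison with the Infinite Horizon}
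\begin{theorem}\label{th:upper}
There is a constant $c_0=c_0(N,n,m,p)$ such that, for every LQO system of these dimensions, every $\tau>0$, and every $\Omega\ge0$,
\begin{align}
\mathcal N_n(\Omega)\le c_0(1+\Omega\tau)^{\lfloor n/2\rfloor}.\nonumber
\end{align}
For stable systems and stable ROMs on the infinite horizon, the total number of classes of strict local minima is at most $c_0$.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}
Thus $n=1$ always gives finitely many strict local minima. For $n\ge2$, an infinite family must have unbounded frequencies.

\subsection{The High-frequency Limit}
Let $r=\lfloor n/2\rfloor\ge1$. For $k\in\mathbb N^r$, put $\omega=2\pi k_1$ and consider the poles
\begin{align}
\lambda_j=\zeta_j+2\pi\ii k_j,\qquad\lambda_{-j}=\bar\lambda_j,\qquad\zeta_j=x_j+\ii\theta_j,\qquad j=1,\dots,r.\label{eq:poles}
\end{align}
Throughout, $k\to\infty$ means that $k_1\to\infty$ and $k_j/k_1\to j$ for each $j$. Hence $\lambda_j/\omega\to\ii j$ for $j=\pm1,\dots,\pm r$.

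\begin{lemma}\label{le:persist}
Suppose $\Psi_k\to\Psi$ in $C^2$ near a nondegenerate local maximum $\xi_*$ of $\Psi$ as $k\to\infty$. Then there are $K$ and $\delta_0>0$ such that $\Psi_k$ has a nondegenerate local maximum $\xi_k$ whenever $k_1\ge K$ and $\max_j|k_j/k_1-j|\le\delta_0$, and $\xi_k\to\xi_*$. For some $c>0$ and all large $\Omega$, at least $c\Omega^r$ of these $k$ satisfy $2\pi(1+\max_jk_j)\le\Omega$.
\end{lemma}
\begin{proof}
On a small closed ball about $\xi_*$, the Hessian of $\Psi$ is negative definite and $\Psi(\xi_*)$ exceeds all boundary values. Both properties pass to $\Psi_k$ for suitable $K$ and $\delta_0$. Thus $\Psi_k$ has a unique maximum on the ball, which is interior and tends to $\xi_*$. For the count, take $k_1$ between two small fixed multiples of $\Omega$. Each other $k_j$ then has at least $2\delta_0k_1-1$ admissible values.
\end{proof}
In every application, the ball confines each $\theta_j$ to a short subinterval of $(-2\pi,2\pi)$. Different $k$ then give different poles, so the lemma bounds $\mathcal N_n(\Omega)$ from below.

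For smooth $f$ and any integer $\nu\ge0$, integration by parts gives
\begin{align}
\int_0^1f(t)e^{\lambda t}dt=\sum_{a=0}^{\nu}\frac{(-1)^a}{\lambda^{a+1}}\big(e^\lambda f^{(a)}(1)-f^{(a)}(0)\big)+O(|\lambda|^{-\nu-2})\label{eq:parts}
\end{align}
as $|\lambda|\to\infty$ in any vertical strip. The remainder is holomorphic, so by Cauchy's estimates its derivatives obey bounds of the same order.

Let $d=2r(r-1)$ and define
\begin{align}
q(\xi_1,\xi_2)=\prod_{\substack{1\le j,l\le r\\ j\ne l}}\frac{j^2\xi_1^2-l^2\xi_2^2}{j^2-l^2}=\sum_{a=0}^dq_a\xi_1^a\xi_2^{d-a}.\nonumber
\end{align}
This polynomial is symmetric and even in each variable, and $q=1$ if $r=1$. Its role is to decouple the $r$ pole pairs: $q(1/j,1/l)$ equals $0$ if $|j|\ne|l|$ and $j^{-d}$ if $|j|=|l|$. Finally, put
\begin{gather}
\kappa=\begin{bmatrix}\alpha&\beta\\\beta&\gamma\end{bmatrix},\quad v(\lambda)=\begin{bmatrix}-1\\e^\lambda\end{bmatrix},\quad s(x)=\frac{x}{\sinh x},\quad\ell(x)=\alpha e^{-x}+\gamma e^x,\nonumber\\
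\Phi(x,\theta)=4s(x)^2\big[(\ell(x)-2\beta\cos\theta)^2+2(\beta^2-\alpha\gamma)\sin^2\theta\big].\label{eq:Phi}
\end{gather}

\begin{lemma}\label{le:limit}
Let $m=p=1$. Suppose that, for $\lambda,\mu$ in any fixed vertical strip with $\omega/2\le|\lambda|,|\mu|\le2r\omega$,
\begin{align}
\int_0^1\!\!\int_0^1h_2\,e^{\lambda t_1+\mu t_2}dt_1dt_2=\frac{q(1/\lambda,1/\mu)}{\lambda\mu}\,v(\lambda)^T\kappa v(\mu)+O(\omega^{-d-3}).\label{eq:symbol}
\end{align}
Then, for the poles (\ref{eq:poles}) and $k\to\infty$,
\begin{align}
\omega^{2d+4}\tr\big((G^{-1}T)^2\big)\longrightarrow\sum_{j=1}^rj^{-2d-4}\Phi(x_j,\theta_j)\label{eq:limit}
\end{align}
in $C^2$ on compact sets of $(\zeta_1,\dots,\zeta_r)$.
\end{lemma}
\begin{proof}
The diagonal entries of $G$ are $g(x_{|j|})$, where $g(x)=\int_0^1e^{2xt}dt=e^x/s(x)$. The other entries are $(e^{\bar\lambda_j+\lambda_l}-1)/(\bar\lambda_j+\lambda_l)$, and they tend to zero in $C^2$.

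The vector $v(\lambda_j)$ does not depend on $k$, and $4$ divides $d$. By (\ref{eq:symbol}) and Cauchy's estimates,
\begin{align}
\omega^{d+2}T_{jl}\longrightarrow(jl)^{-1}q(1/j,1/l)\,v(\lambda_j)^*\kappa v(\lambda_l)\quad\text{in }C^2.\nonumber
\end{align}
The limit is block diagonal, with one Hermitian block for each pair $\pm j$. With $v=v(\zeta_j)$, that block contributes
\begin{align}
2j^{-2d-4}g(x_j)^{-2}\big[(v^*\kappa v)^2+|v^T\kappa v|^2\big].\nonumber
\end{align}
For $\zeta=x+\ii\theta$, we have
\begin{align}
v^*\kappa v=e^x(\ell-2\beta\cos\theta),\qquad v^T\kappa v=e^\zeta(\ell\cos\theta-2\beta+\ii\ell'\sin\theta).\nonumber
\end{align}
Since $(\ell')^2=\ell^2-4\alpha\gamma$, it follows that
\begin{align}
|v^T\kappa v|^2=e^{2x}\big[(\ell-2\beta\cos\theta)^2+4(\beta^2-\alpha\gamma)\sin^2\theta\big].\nonumber
\end{align}
The contribution is therefore $j^{-2d-4}\Phi(x_j,\theta_j)$.
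\end{proof}

\begin{lemma}\label{le:peak}
Let $0\le\alpha\gamma<\beta^2$. Then $\Phi$ has a nondegenerate local maximum $(x_*,\theta_*)$ with $\theta_*\in\{0,\pi\}$ and $\Phi(x_*,\theta_*)>0$. If $|\alpha|<|\gamma|$, then $x_*<0$.
\end{lemma}
\begin{proof}
Since $\kappa$ and $-\kappa$ give the same $\Phi$, assume $\alpha,\gamma\ge0$. Choose $\theta_*$ with $\beta\cos\theta_*=|\beta|$, and put $D(x)=2|\beta|-\ell(x)$. Then
\begin{align}
\Phi(x,\theta_*+\vartheta)=4s^2\big[D^2-2\big(|\beta|D-\beta^2+\alpha\gamma\big)\vartheta^2+O(\vartheta^4)\big].\label{eq:theta}
\end{align}
The function $D$ is concave. It is positive on a nonempty open interval, because $\inf\ell=2\sqrt{\alpha\gamma}<2|\beta|$. The product $sD$ tends to zero at both ends of this interval, whether they are finite or infinite. Moreover, $(\log s)''=\sinh^{-2}x-x^{-2}<0$, with value $-1/3$ at zero. Hence $(\log(sD))''<0$ on the interval, and $sD$ has a unique, nondegenerate maximum $x_*$ there. It satisfies
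\begin{align}
\frac{\ell'(x_*)}{D(x_*)}=\frac{s'(x_*)}{s(x_*)}=\frac1{x_*}-\coth x_*\in(-1,1).\label{eq:xstar}
\end{align}

Consequently, $\ell^2-4\alpha\gamma<(2|\beta|-\ell)^2$ at $x_*$, which rearranges to $|\beta|D>\beta^2-\alpha\gamma$. By (\ref{eq:theta}), $\Phi_{\theta\theta}<0$ and $\Phi_\theta=\Phi_{x\theta}=0$ at $(x_*,\theta_*)$. The maximum is therefore nondegenerate in both variables.

If $\gamma>\alpha$, then $\ell'>0\ge s'$ on $[0,\infty)$, so (\ref{eq:xstar}) forces $x_*<0$.
\end{proof}

\subsection{A Corner Criterion for Second-order Models}
\begin{theorem}\label{th:two}
Let $m=p=1$, $C=0$, and $n=2$. Put
\begin{align}
\alpha=h_2(0,0),\qquad\beta=h_2(0,\tau),\qquad\gamma=h_2(\tau,\tau).\nonumber
\end{align}
\begin{enumerate}
\item[(a)] If $0\le\alpha\gamma<\beta^2$, then for every large integer $k$ there is a nondegenerate strict local minimum $\hat H_k$ with poles
\begin{align}
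\big(x_*\pm\ii(\theta_*+2\pi k)\big)/\tau+o(1),\nonumber
\end{align}
where $(x_*,\theta_*)$ is given by Lemma \ref{le:peak}. Its squared relative error is $1-\Theta(k^{-4})$. If also $|\alpha|<|\gamma|$, then $\hat H_k$ is stable for large $k$.
\item[(b)] If $\alpha\gamma>\beta^2$, there are only finitely many classes of strict local minima, stable or not.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply (\ref{eq:parts}) with $\nu=0$ to $e^{At}B$. This gives (\ref{eq:symbol}) with $r=1$, $d=0$, and $\kappa=[B,\ SB]^TM[B,\ SB]$. By (\ref{eq:F}) and Lemma \ref{le:limit}, $\omega^4F\to\Phi$ in $C^2$ on compact sets. Part (a) follows from Lemmas \ref{le:persist} and \ref{le:peak} and Proposition \ref{pr:F}. Part (b) is proved in Appendix B.
\end{proof}

\begin{corollary}\label{co:power}
Let $m=p=1$, $C=0$, and $B^TMB=0$. Suppose that neither $h_2(0,t)$ nor $h_2(t,t)$ vanishes identically. For every $\tau>0$ outside a discrete set, there are infinitely many stable, nondegenerate strict local minima of order two.
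\end{corollary}
\begin{proof}
Here $\alpha=0$, and $\beta$ and $\gamma$ are nonzero entire functions of $\tau$. Apply Theorem \ref{th:two}(a) away from their zeros.
\end{proof}
The identity $B^TMB=0$ holds automatically for a force-driven mechanical system whose output is bilinear in displacements and velocities, such as the power carried by a spring.

\subsection{Sharp Lower Bounds for Higher Orders}
\begin{theorem}\label{th:dense}
Let $n\ge2$, $\tau>0$, and $\varepsilon>0$, and let $H_0$ be any LQO system with $m=p=1$. There is a stable LQO system $H$ with $m=p=1$ and $\|H-H_0\|_{\Ht}<\varepsilon$ that has the following property. For some $c>0$ and all large $\Omega$, it has at least $c\Omega^{\lfloor n/2\rfloor}$ pairwise non-similar, stable, nondegenerate strict local minima $\hat H$ of order $n$ with $|\operatorname{Im}\lambda|\le\Omega$ for all poles and $\|\hat H\|_{\Ht}<\varepsilon$.
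\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}
The exponent in Theorem \ref{th:upper} is therefore optimal for every $n$. If $H_0$ has order one and norm one, then the infimum of the order-$n$ error of $H$ is below $\varepsilon$, whereas all these local minima have error above $1-2\varepsilon$.

The construction prescribes derivatives of the kernels at the ends of the window, and we do not claim that it survives perturbation of the system matrices. With $n$ inputs, a different construction does.

\begin{theorem}\label{th:open}
Let $n$ be even, $m=n$, $p=1$, and $C=0$, and suppose $[B,\ SB]$ has rank $2n$. There is a symmetric $M$ such that every system with $C=0$ in a neighborhood of $(A,B,M)$ satisfies $\mathcal N_n(\Omega)=\Theta(\Omega^{n/2})$ as $\Omega\to\infty$. The lower bound is attained by stable, nondegenerate minima whose relative errors tend to one as their frequencies grow.
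\end{theorem}
\begin{proof}
Fix a real $n\times n$ matrix $Z_0$ with distinct nonreal eigenvalues in the open unit disc. For $Z$ near $Z_0$, write its eigenvalues in the upper half-plane as $e^{\zeta_j}$, with $0<\theta_j<\pi$. Let $E_j$ be the spectral projectors, and put $E_{-j}=\bar E_j$. With the poles (\ref{eq:poles}), set
\begin{align}
\hat A_k(Z)=\sum_{1\le|j|\le r}\lambda_jE_j,\qquad\hat B=I.\nonumber
\end{align}
The matrix $\hat A_k(Z)$ is real and Hurwitz. Since $e^{\hat A_k(Z)}=Z$, the smooth map $\hat A_k$ is a diffeomorphism onto an open set. Thus $Z$ is a valid coordinate.

By (\ref{eq:parts}), the following limits hold in $C^2$ near $Z_0$ as $k\to\infty$:
\begin{align}
\hat P_\tau&\to P_\infty:=\sum_jg(x_{|j|})E_jE_j^*\succ0,\nonumber\\
\omega\tilde P_\tau&\to(SBZ^T-B)U^T,\qquad U:=\sum_j(\ii j)^{-1}E_j.\nonumber
\end{align}
The matrix $W(Z)=U^TP_\infty^{-1/2}$ is real, invertible, and independent of $H$. Hence
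\begin{align}
\omega^4F\to\Psi(Z)=\big\|W^T(SBZ^T-B)^TM(SBZ^T-B)W\big\|_F^2.\nonumber
\end{align}

The matrix $X=[SBZ_0^T-B,\ SB]$ has full column rank. For $\Gamma>0$, we can therefore choose a symmetric $M$ with $X^TMX=\diag(I,-\Gamma I)$. Substituting $Z=Z_0+\Delta/\sqrt\Gamma$ gives
\begin{align}
\Psi=\|W(Z)^T(I-\Delta\Delta^T)W(Z)\|_F^2.\nonumber
\end{align}
Let $W_0=W(Z_0)$. As $\Gamma\to\infty$, this function of $\Delta$ converges in $C^2$ on compact sets to
\begin{align}
\|W_0^T(I-\Delta\Delta^T)W_0\|_F^2=\|W_0^TW_0\|_F^2-2\|\Delta^TW_0W_0^T\|_F^2+O(\|\Delta\|^4),\nonumber
\end{align}
which has a nondegenerate local maximum at zero. Fix $\Gamma$ so large that $\Psi$ also has a nondegenerate local maximum near $Z_0$.

This maximum persists under small changes of $(A,B,M)$, because $\Psi$ depends continuously on them in $C^2$. For each such system, Lemma \ref{le:persist} and Proposition \ref{pr:F} give the lower bound, with $F=O(\omega^{-4})$. Theorem \ref{th:upper} gives the upper bound.
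\end{proof}

\begin{remark}
Any finite collection of nondegenerate minima persists under small changes of all system matrices, including $C$. Every neighborhood of a system in Theorem \ref{th:two}(a), \ref{th:dense}, or \ref{th:open} therefore contains open sets with arbitrarily many stable local minima. A bound on the total number in terms of $(N,n,m,p,\tau)$ is impossible even for generic LQO systems.
\end{remark}

\section{Computational Aspects}
The test in Theorem \ref{th:two} requires the vector $e^{A\tau}B$, which the algorithm of \cite{z} already computes, and three bilinear forms. The limiting damping is obtained from the scalar equation (\ref{eq:xstar}).

All stable minima constructed above satisfy the four gradient conditions and the second-order sufficient conditions. A method that enforces these conditions still needs a global safeguard. Bounding the pole frequencies leaves finitely many strict local minima, by Theorem \ref{th:upper}. The identity $J=\|H\|_{\Ht}^2-\|\hat H\|_{\Ht}^2$ allows candidates to be ranked using reduced quantities only. Our results concern the optimization problem, and we do not claim that the projection iteration of \cite{z} converges to these minima.

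\section{Illustrative Example}
For $0\le\varepsilon\le1$, consider
\begin{align}
A=\diag(-1,-2,-3),\quad B=[1,\ 1,\ 1]^T,\quad C=0,\quad M=\diag(1,\varepsilon-1,-\varepsilon).\nonumber
\end{align}
Here $h_2(t_1,t_2)=f(t_1+t_2)$ with $f(t)=e^{-t}-(1-\varepsilon)e^{-2t}-\varepsilon e^{-3t}$. Thus $\alpha=0$, $\beta=f(\tau)>0$, and $\gamma=f(2\tau)>0$. For \emph{every} $\tau>0$, Theorem \ref{th:two}(a) gives infinitely many stable local minima of order two, with relative errors tending to one. In contrast, deleting the third state gives an error of at most $\varepsilon/6$.

For $\varepsilon=0$ and $\tau=\ln2$, we have $\beta=1/4$ and $\gamma=3/16$. Equation (\ref{eq:xstar}) becomes
\begin{align}
\frac1x-\coth x=\frac{3e^x}{8-3e^x},\nonumber
\end{align}
and its negative solution is $x_*\approx-0.705$. The poles of the local minima approach $(x_*\pm2\pi\ii k)/\ln2$, although an exact ROM of order two exists.

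The effect also occurs for the sixth-order pair $(A,B)$ in \cite[Section 5]{z} if its output is replaced by $y=x_1x_4$, a displacement times its velocity. Then $B^TMB=0$, $h_2(t,t)=0.0909^2\,t+O(t^2)$, and $h_2(0,t)=0.0909^2\,t/2+O(t^2)$. Hence Corollary \ref{co:power} applies.

\section{Conclusion}
For a fixed LQO system, the number of strict $\Ht$ local minima of order $n$ with frequencies up to $\Omega$ can grow like $\Omega^{\lfloor n/2\rfloor}$, and it cannot grow faster. For $n\ge2$, these minima can be stable, nondegenerate, and almost as inaccurate as the zero model. Meeting all four conditions of \cite{z} therefore neither reduces the problem to finitely many candidates nor guarantees accuracy. Theorem \ref{th:two} leaves the cases $\alpha\gamma<0$ and $\alpha\gamma=\beta^2$ undecided. We also leave open whether infinitely many strict local minima occur on an open set of single-input systems when $n\ge3$.

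\section*{Appendix A}
We prove Theorem \ref{th:upper}. A set is called \emph{definable} if it is described by a first-order formula over $\mathbb R$ using polynomials, inequalities, the real exponential, and the sine and cosine restricted to $[-2\pi,2\pi]$. Such sets belong to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ \cite{dm}. We use the following consequence of cell decomposition \cite[Chapters 3 and 6]{vdd}: the fibers of one definable set have a uniformly bounded number of connected components, and these components are path connected.

Let $\varphi(z)=(e^z-1)/z$. Then
\begin{align}
\operatorname{vec}\tilde P_\tau&=\varphi(I\otimes A+\hat A\otimes I)\operatorname{vec}(B\hat B^T),\nonumber\\
\operatorname{vec}\hat P_\tau&=\varphi(I\otimes\hat A+\hat A\otimes I)\operatorname{vec}(\hat B\hat B^T).\nonumber
\end{align}
Let $\mu_l$ and $\lambda_j$ be the eigenvalues of $A$ and $\hat A$. The two matrix functions are given by Hermite interpolation of $\varphi$ at the points $\mu_l+\lambda_j$ and $\lambda_l+\lambda_j$. Each derivative of $\varphi$ is rational in $(z,e^z)$ for $z\ne0$ and has a fixed value at zero. Distinguish the finitely many ways in which the points can coincide or vanish. By (\ref{eq:J}), $J-\|H\|_{\Ht}^2$ is then a fixed semialgebraic function of the matrices and of the real and imaginary parts of $\mu_l$, $e^{\mu_l}$, $\lambda_j$, and $e^{\lambda_j}$.

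For $k\in\mathbb Z^n$, let $\mathcal O_k$ be the open set of ROMs whose poles can be listed as $\lambda_j=x_j+\ii(\theta_j+2\pi k_j)$ with $|\theta_j|<2\pi$. On this set,
\begin{align}
e^{\lambda_j}=e^{x_j}(\cos\theta_j+\ii\sin\theta_j).\nonumber
\end{align}
Substitute this expression, and treat $k$, the matrices of $H$, $\mu_l$, and $e^{\mu_l}$ as free parameters. The graphs of $J-\|H\|_{\Ht}^2$ over the sets $\mathcal O_k$ then occur among the fibers of one definable set that depends only on the dimensions. Strict local minimality is a first-order property. Therefore the set $\Sigma_k$ of strict local minima in $\mathcal O_k$ has at most $c_0(N,n,m,p)$ path components.

Along a path in $\Sigma_k$, the function $J$ is continuous and has a local minimum at every point. The set where it is largest is thus both open and closed, so $J$ is constant on the path. Strictness now makes the similarity class locally constant, and hence constant, on the path. Thus $\Sigma_k$ meets at most $c_0$ classes.

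Nonreal poles occur in conjugate pairs. All ROMs with $|\operatorname{Im}\lambda_j|\le\Omega$ are therefore covered by the sets $\mathcal O_k$ with $k=(k_1,-k_1,\dots,k_r,-k_r)$, followed by a zero if $n$ is odd, where $r=\lfloor n/2\rfloor$ and $0\le k_j\le\Omega/2\pi$. There are at most $(1+\Omega)^r$ such $k$, which proves the bound.

On the infinite horizon, the cost is rational on the semialgebraic set of stable systems and stable ROMs. The same argument applies without the index $k$. \qed

\section*{Appendix B}
We prove Theorem \ref{th:two}(b). Changing the sign of $M$ if necessary, assume $\kappa\succ0$. Suppose there are infinitely many classes of strict local minima. By Theorem \ref{th:upper}, there is a sequence of them with poles $\lambda,\bar\lambda$ and $\operatorname{Im}\lambda\to\infty$. After passing to a subsequence, $x=\operatorname{Re}\lambda$ is bounded or tends to $-\infty$ or $+\infty$.

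\emph{Case 1: $x$ is bounded.} Reduce $\operatorname{Im}\lambda$ modulo $2\pi$ and take a convergent subsequence. Since $\omega^4F\to\Phi$ in $C^2$, the limit is a critical point of $\Phi$ with $\Phi_{xx}\le0$ and $\Phi_{\theta\theta}\le0$.

Put $c=\cos\theta$. As a function of $(x,c)$, $\Phi$ satisfies $\Phi_{cc}=16s^2(\beta^2+\alpha\gamma)>0$. If $\sin\theta\ne0$, then $\Phi_c=0$ and $\Phi_{\theta\theta}=\Phi_{cc}\sin^2\theta>0$. Hence $c=\pm1$.

The identity $\tr(X^2)=(\tr X)^2-2\det X$ for $2\times2$ matrices shows that
\begin{align}
\Phi=4\tr(\kappa R\kappa R),\qquad R=s(x)\begin{bmatrix}e^{-x}&-c\\-c&e^x\end{bmatrix}\succeq0.\nonumber
\end{align}
Let $\Lambda=\kappa R\kappa$, which is positive semidefinite and nonzero. At $c=\pm1$, we have $\Phi_{\theta\theta}=16cs\Lambda_{12}\le0$, so $-c\Lambda_{12}=|\Lambda_{12}|\le\frac12\tr\Lambda$. Using $se^{\pm x}=x\coth x\pm x$ and $s=x\coth(x/2)-x\coth x$, we obtain
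\begin{align}
\tfrac18\Phi_{xx}&=\|\kappa^{1/2}R_x\kappa^{1/2}\|_F^2+\tr(\Lambda R_{xx})\nonumber\\
&\ge(\tr\Lambda-2|\Lambda_{12}|)\,(x\coth x)''+2|\Lambda_{12}|\,\big(x\coth(x/2)\big)''.\nonumber
\end{align}
This is positive, since $(x\coth x)''=2(x\coth x-1)/\sinh^2x>0$, with value $2/3$ at zero. This is a contradiction.

\emph{Case 2: $x\to-\infty$.} Put $\rho=|\lambda|\ge|x|$ and use the realization
\begin{align}
\hat A=\begin{bmatrix}2x&\rho\\-\rho&0\end{bmatrix},\qquad\hat B=\begin{bmatrix}2\sqrt{-x}\\0\end{bmatrix},\qquad L=\hat A^{-1}=\frac1{\rho^2}\begin{bmatrix}0&-\rho\\\rho&2x\end{bmatrix}.\nonumber
\end{align}
Since $\hat A+\hat A^T=-\hat B\hat B^T$, we have $\hat P_\tau=I-\hat S\hat S^T$. Also, $L\hat B=(2\sqrt{-x}/\rho)e_2$ with $e_2=[0,\ 1]^T$. Multiply the equation
\begin{align}
A\tilde P_\tau+\tilde P_\tau\hat A^T=SB\hat B^T\hat S^T-B\hat B^T\nonumber
\end{align}
by $L^T$ on the right. This gives $\tilde P_\tau=(2\sqrt{-x}/\rho)X$, where
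\begin{align}
X+AXL^T=SBe_2^T\hat S^T-Be_2^T.\nonumber
\end{align}
Near $(L,\hat S)=(0,0)$, the solution $X$ is analytic in $(L,\hat S)$. Hence
\begin{align}
F=16x^2\rho^{-4}\,\Xi(L,\hat S),\nonumber
\end{align}
where $\Xi$ is a fixed analytic function with $\Xi(0,0)=\alpha^2>0$.

We have $\|L\|\le3/\rho$ and, at fixed $\rho$, $\|\partial_xL\|=2/\rho^2$. The off-diagonal entry of a complex Schur form of $\hat A$ has modulus $(\|\hat A\|_F^2-2\rho^2)^{1/2}=2|x|$. Therefore $\|e^{\hat At}\|\le(1+2|x|t)e^{xt}$. It follows that $\hat S\to0$ and
\begin{align}
\partial_x\hat S=\int_0^1e^{\hat A(1-t)}(\partial_x\hat A)e^{\hat At}dt=O(x^2e^x).\nonumber
\end{align}
Consequently, $\partial_x\log F=2/x+O(x^{-2})\ne0$ for large $|x|$, contradicting stationarity.

\emph{Case 3: $x\to+\infty$.} The reflection $t\mapsto1-t$ preserves (\ref{eq:F}). It replaces $(A,B,\lambda)$ by $(-A,SB,-\lambda)$ and interchanges $\alpha$ and $\gamma$. Case 2, which did not use stability of $A$, then applies. \qed

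\section*{Appendix C}
We prove Theorem \ref{th:dense}. Norms and inner products are those of $L^2(0,1)$.

\emph{Step 1: the system.} If $n$ is even, put $f_*=0$. If $n$ is odd, put $f_*=e^{\mu_*t}$ with $\mu_*\le-1$. Let $\mathcal S=\operatorname{span}\{f_*,tf_*,t^2f_*\}$, with orthogonal projector $\Pi_{\mathcal S}$.

In the odd case, the unit vectors of $\mathcal S$ have the form $|\mu_*|^{1/2}P(|\mu_*|t)e^{\mu_*t}$, where $P$ is a quadratic polynomial with uniformly bounded coefficients. They concentrate at $t=0$ as $\mu_*\to-\infty$, so $\Pi_{\mathcal S}\to0$ strongly. Fix $\mu_*$ such that projecting the kernels of $H_0$ onto $\mathcal S^\perp$ in each variable changes them by less than $\varepsilon/3$ in total.

Let $\mathcal E$ consist of the real polynomials multiplied by $e^{-t}$, and let
\begin{align}
\mathcal E_0=t^{d+2}(1-t)^{d+2}\mathcal E.\nonumber
\end{align}
The space $\mathcal E_0$ is dense in $L^2(0,1)$, by density of the polynomials. By (\ref{eq:parts}) with $\nu=d+1$,
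\begin{align}
\int_0^1f(t)e^{\lambda t}dt=O(|\lambda|^{-d-3}),\qquad f\in\mathcal E_0.\label{eq:flat}
\end{align}
Density implies that $\Pi_{\mathcal S}$ maps $\mathcal E_0$ onto $\mathcal S$. Let $\mathcal R:\mathcal S\to\mathcal E_0$ be a linear right inverse. Then $I-\mathcal R\Pi_{\mathcal S}$ is a bounded projection onto $\mathcal S^\perp$. It preserves $\mathcal E$, $\mathcal E_0$, and all endpoint derivatives up to order $d+1$. This has two consequences.

First, $\mathcal E_0\cap\mathcal S^\perp$ is dense in $\mathcal S^\perp$. We can thus choose $h_1^\circ\in\mathcal E_0\cap\mathcal S^\perp$, and a symmetric finite sum $h_2^\circ$ of products of functions from this space, such that $(h_1^\circ,h_2^\circ)$ is within $2\varepsilon/3$ of the kernels of $H_0$.

Second, Hermite interpolation followed by this projection gives functions $\psi_{\sigma,a}\in\mathcal E\cap\mathcal S^\perp$, for $\sigma\in\{0,1\}$ and $0\le a\le d$, whose derivatives of orders $0,\dots,d$ vanish at both endpoints except that $\psi_{\sigma,a}^{(a)}(\sigma)=1$. For $\psi_a=[\psi_{0,a},\ \psi_{1,a}]^T$, equation (\ref{eq:parts}) gives
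\begin{align}
\int_0^1\psi_a(t)e^{\lambda t}dt=(-1)^a\lambda^{-a-1}v(\lambda)+O(|\lambda|^{-d-2}).\label{eq:psi}
\end{align}

For $\eta>0$, put $\kappa=\eta\left[\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right]$ and define
\begin{align}
h_1=h_1^\circ+\eta f_*,\qquad h_2(t_1,t_2)=h_2^\circ(t_1,t_2)+\sum_{a=0}^dq_a\,\psi_a(t_1)^T\kappa\,\psi_{d-a}(t_2).\nonumber
\end{align}
The kernel $h_2$ is symmetric because $q_a=q_{d-a}$. These are the kernels of a stable system $H$: a Jordan block at $-1$ generates the functions $t^ae^{-t}/a!$, and for odd $n$ one further state generates $f_*$. Fix $\eta$ so small that $\|H-H_0\|_{\Ht}<\varepsilon$ and $\eta\|f_*\|<\varepsilon$.

Since $d$ is even, (\ref{eq:flat}) and (\ref{eq:psi}) imply (\ref{eq:symbol}). Lemma \ref{le:peak} applies to $\kappa$ and gives $x_*<0$. Denote the right side of (\ref{eq:limit}) by $\Psi$. It has a nondegenerate local maximum at $\zeta_1=\dots=\zeta_r=x_*+\ii\theta_*$.

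\emph{Step 2: even $n$.} By (\ref{eq:flat}), the vector $b$ in (\ref{eq:F}) and its derivatives are $O(\omega^{-d-3})$. Lemma \ref{le:limit} therefore gives $\omega^{2d+4}F\to\Psi$ in $C^2$. Lemma \ref{le:persist} and Proposition \ref{pr:F} yield the required stable minima, with $\|\hat H\|_{\Ht}^2=O(\omega^{-2d-4})$.

\emph{Step 3: odd $n$.} Add to (\ref{eq:poles}) the real pole $\lambda_0=\mu_*+\delta$, and use the coordinate $z$ defined by $\delta=\omega^{-d-2}z$. All limits below hold in $C^2$ on compact sets of $(\zeta_1,\dots,\zeta_r,z)$.

The new entries of $G$ satisfy $G_{00}\to\|f_*\|^2$ and $G_{0j}\to0$ for $j\ne0$. Every one-variable factor $f$ of $h_2$ is orthogonal to $f_*$. Hence $\langle f_0,f\rangle$ is an entire function of $\delta$ that vanishes at zero, while $\langle f_j,f\rangle=O(\omega^{-1})$ for $j\ne0$. The new row and column of $\omega^{d+2}T$ thus tend to zero, and (\ref{eq:limit}) remains valid.

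For the linear part, put $u_\delta=(f_*-f_0)/\delta$. This is analytic in $\delta$, with $u_0=-tf_*$. Write $h_1=\eta f_0+w$, where $w=h_1^\circ+\eta\delta u_\delta$. Since $(I-\Pi)h_1=(I-\Pi)w$ and $h_1^\circ\perp f_*$,
\begin{align}
\|\Pi h_1\|^2&=\|h_1\|^2-\|w\|^2+\|\Pi w\|^2\nonumber\\
&=\eta^2\|f_*\|^2+2\eta\langle f_0,h_1^\circ\rangle-\eta^2\delta^2\|u_\delta\|^2+\|\Pi w\|^2.\nonumber
\end{align}
Because $h_1^\circ\perp\mathcal S$, the entire function $\langle f_0,h_1^\circ\rangle$ of $\delta$ is $O(\delta^3)$. Together with (\ref{eq:parts}) and (\ref{eq:flat}), this gives
\begin{align}
\omega^{d+2}\langle f_0,w\rangle\to\eta z\langle f_*,u_0\rangle,\qquad\omega^{d+2}\langle f_j,w\rangle\to0\quad(j\ne0).\nonumber
\end{align}
Computing $\|\Pi w\|^2$ from these inner products and $G^{-1}$, we obtain
\begin{align}
\omega^{2d+4}\big(F-\eta^2\|f_*\|^2\big)\longrightarrow\Psi-\eta^2\Big(\|u_0\|^2-\frac{\langle f_*,u_0\rangle^2}{\|f_*\|^2}\Big)z^2.\nonumber
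\end{align}
The expression in parentheses on the right is positive, since $f_*$ and $tf_*$ are linearly independent. The limit therefore has a nondegenerate local maximum at $z=0$ and $\zeta_j=x_*+\ii\theta_*$. Lemma \ref{le:persist} and Proposition \ref{pr:F} give at least $c\Omega^r$ minima. For large $k_1$, they are stable and satisfy
\begin{align}
\|\hat H\|_{\Ht}^2=\eta^2\|f_*\|^2+O(\omega^{-2d-4})<\varepsilon^2.\nonumber
\end{align}
This proves the theorem. \qed

\end{document}
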